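\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\pot}{pot}
\DeclareMathOperator{\wta}{WTA}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\title{Winner-Take-All Computation with Weak Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lynch, Musco and Parter showed that a stochastic spiking neural network can solve the winner-take-all (WTA) problem on $n$ inputs with two auxiliary neurons. Their network converges from any initial state and then holds its winner for $t_s$ steps. Its synaptic weights grow like $\log(nt_s)$. We determine the cost of using smaller weights.

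We use their basic model with the sigmoid spike probability. We take a constant failure probability, a stability time $t_s=n^{\Theta(1)}$, and a polylogarithmic convergence time $t_c$ that is at least a large constant times $\log^2 n$. Suppose that all weights have magnitude at most $W$, where $1\le W\le \ln(t_s/t_c)-O(1)$. Then the optimal number of auxiliary neurons is $\tilde\Theta(\sqrt n)$ in networks of arbitrary structure. It is $\Theta(n/\log n)$ in simple networks, where no output is connected to the other inputs or outputs. Both bounds are attained with weights of magnitude at most $1$. When $t_s\ge n^{1+\Omega(1)}$, the threshold is sharp to within an additive constant: at $W=\ln(t_s/t_c)+O(1)$, a simple network needs only $O(\log^2 n)$ auxiliary neurons.
\end{abstract}

\section{Background and Introduction to Results}

The algorithmic study of spiking networks usually measures two resources, neurons and time. Synaptic strength is a third. A noisy neuron behaves reliably only when its potential is far from threshold. Efficient networks arrange this by making every synapse strong, and the required strength grows with the size of the network and the length of the computation.

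One might expect this to be a convenience. In a reliable circuit, a strong synapse can be replaced by many weak ones coming from redundant copies of a neuron, at logarithmic cost \cite{vN56}. We show that for winner-take-all computation the true cost is polynomial, and we locate the synaptic strength at which it appears.

\subsection{Spiking Neural Networks}

We use the stochastic spiking neural networks (SNNs) of Lynch, Musco and Parter \cite{LMP19}. Time is discrete, every neuron is either excitatory or inhibitory, and a neuron fires with a probability that is a sigmoid function of its potential. We add one restriction: every weight has magnitude at most $W$. Biases remain unrestricted. Since the sigmoid is fixed, $W$ measures synaptic strength in units of the noise.

\subsection{The Winner-Take-All Problem}

A WTA network has $n$ inputs, $n$ outputs and some auxiliary neurons. Each input either always fires or never does. From any initial state, and with probability $1-\delta$, the network must within $t_c$ steps select one output whose input fires. It must then keep that output, and no other, firing for $t_s$ steps.

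Theorem 3.2 of \cite{LMP19} solves this problem with two auxiliary neurons, $t_c=O(\log n\cdot\log(1/\delta))$, and largest weight $12\ln((n+2)t_s/\delta)+30$. That paper and its predecessor \cite{LMP17a} also trade additional neurons for speed. Their lower bounds allow arbitrary weights but restrict the network structure. They show that one auxiliary neuron cannot combine fast convergence with long stability, and they bound the convergence time when there are more. Further time bounds for simple and symmetric networks with one or two auxiliary neurons are reported in \cite[Section 10.39.7]{Sen26}. Other work studies how long it takes to identify the strongest of several noisy inputs \cite{SCL19,KCF20}. To our knowledge, no earlier result determines how the size of a WTA network depends on its largest weight.

\subsection{Our Contributions}

The critical weight turns out to be
\[
W^*=\ln\frac{t_s}{\delta\, t_c}.
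\]
Table \ref{tab} summarizes our results in the main parameter regime. A network is \emph{simple} \cite{LMP19} if no output receives a synapse from another output or from an input other than its own.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|l|}\hline
Weight bound & All SNNs & Simple SNNs & Reference\\\hline
$1\le W\le W^*-3$ & $\tilde\Theta(\sqrt n)$ & $\Theta(n/\log n)$ & Theorems \ref{thm:ub}, \ref{thm:lbgen}, \ref{thm:lbsimple}\\
$W\ge W^*+O(1)$, if $\kappa>1$ & $O(\log^2 n)$ & $O(\log^2 n)$ & Theorem \ref{thm:strong}\\
$W\ge 12\ln((n+2)t_s/\delta)+30$ & $\le 2$ & $\le 2$ & \cite{LMP19}\\\hline
\end{tabular}
\caption{The least number of auxiliary neurons that solves WTA. Here $\delta\le 1/2$ and $\kappa>0$ are fixed, $t_s=\lceil n^\kappa\rceil$, and $t_c$ is polylogarithmic and at least a large constant times $\log^2 n$. The notation $\tilde\Theta$ hides polylogarithmic factors.}\label{tab}
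\end{table}

In this regime, then, the weights of the two-inhibitor network are optimal up to a constant factor. This remains true if we allow $n^{0.49}$ auxiliary neurons and any wiring.

\subsubsection{Network Constructions and Runtime Bounds}

Let $\ell=\ln(nt_s/\delta)$. In Section \ref{sec:ub} we give two networks with weights in $[-1,1]$ that converge in $O(\log(n/\delta))$ steps. The first is simple and has $O(n/\log n+\sqrt n\,\ell^2)$ auxiliary neurons. The second has $O(\sqrt n\,\ell^2\log n)$.

Both networks store a guess for a block of about $\sqrt n$ inputs and check it continually. The second saves neurons by having the \emph{losing outputs} do most of the checking. They must remain silent, but they can be wired so that their silence certifies that the guess is nearly right. A few auxiliary neurons then certify that it is exactly right.

In Section \ref{sec:strong} we show that $O(\ell\log(n/\delta))$ auxiliary neurons suffice once $W\ge W^*+\ln\ln(1/\delta)+O(1)$. This result needs $W\ge\ln(4n)$ and $t_s\ge t_c\ge c_0\log n\cdot\log(n/\delta)$, for a constant $c_0$.

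\subsubsection{Lower Bounds}

Suppose $\delta\le1/2$, $t_s\ge4t_c$ and $W\le W^*-3$. In Section \ref{sec:lb} we prove that every WTA network has
\[
\Omega\!\left(\frac{\sqrt n}{\sqrt{W+1}\;t_c^{1/4}}\right)
\]
auxiliary neurons, and that every simple one has at least $n/\log_2(2+n^{3/2}W\sqrt{t_c})$.

The reason is that a winner stable enough to last $t_s$ steps does not react in time when its own weak input is switched off. The auxiliary neurons must detect the change instead. Each of them responds only within a limited range of potentials, which allows about $m^2$ such detections with $m$ neurons, up to the factors above.

\spara{Sources of the Techniques.}
We use several known ideas. Restoring a signal by majority over a population is due to von Neumann \cite{vN56}. The quantity $n/\log n$, with its counting lower bound and random upper bound, comes from the coin-weighing problem of Erd\H{o}s and R\'enyi \cite{ER63}. That approximate subset sums nearly determine a binary vector is the reconstruction principle of Dinur and Nissim \cite{DN03}. Checking a stored answer and restarting on an alarm is standard in self-stabilization \cite{AKY97}. Addressing one of $\sqrt n$ blocks appears in the neuro-RAM of \cite{LMP17b}. Charging changes along a chain of inputs goes back to Markov \cite{Mar58}.

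\subsection{Road Map}

Section \ref{sec:model} defines the model and shows how weak synapses can implement a reliable controller. Section \ref{sec:ub} gives the unit-weight networks, and Section \ref{sec:lb} the lower bounds. Section \ref{sec:strong} treats weights just above $W^*$. Section \ref{sec:disc} lists what remains open.

\section{Spiking Neural Network Model}\label{sec:model}

\subsection{Network Structure and Dynamics}

An SNN has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$, a set $A$ of $m$ auxiliary neurons, real weights $w(u,v)$ and real biases $b(v)$. Each neuron is \emph{excitatory}, with nonnegative outgoing weights, or \emph{inhibitory}, with nonpositive outgoing weights. Inputs and outputs are excitatory. Inputs have no incoming synapses.

Write $u^t\in\{0,1\}$ for the firing state of $u$ at time $t$. A \emph{configuration} assigns a firing state to every neuron. The input $X\in\{0,1\}^n$ is constant in time, and the other neurons start in arbitrary states. At time $t\ge1$, each non-input neuron $v$ fires independently with probability $f(\pot(v,t))$, where
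\[
\pot(v,t)=\sum_u w(u,v)\,u^{t-1}-b(v),\qquad f(z)=\frac1{1+e^{-z}}.
\]
A sigmoid of another temperature is covered by dividing all weights and biases by that temperature.

\begin{definition}[Bounded and Simple SNNs]
An SNN is \emph{$W$-bounded} if $|w(u,v)|\le W$ for all $u,v$. It is \emph{simple} if $w(x_i,y_j)=w(y_i,y_j)=0$ for all $i\ne j$.
\end{definition}

\subsection{The Winner-Take-All Problem}

Let $e_i$ be the output pattern in which only $y_i$ fires. For $X\neq0$, the \emph{valid} output patterns are the $e_i$ with $x_i=1$. For $X=0$, only the zero pattern is valid.

\begin{definition}[Winner-Take-All Problem \cite{LMP19}]
An SNN solves $\wta(n,t_c,t_s,\delta)$ if the following holds for every input and every initial configuration. With probability at least $1-\delta$, there is a time $t\le t_c$ such that the outputs show the same valid pattern at times $t,\dots,t+t_s$.
\end{definition}

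Throughout, $n$ is sufficiently large, $t_c$ and $t_s$ are positive integers, and $0<\delta\le1/2$. We write
\[
\ell=\ln\frac{nt_s}{\delta},\qquad H=\ln\frac{16t_s}{\delta}.
\]

\subsection{Basic Results: Implementing a Controller}

All our networks consist of a reliable finite-state machine attached to some noisy neurons. We describe this arrangement abstractly, and implement it once.

\begin{definition}[Controller]
A \emph{controller} has a \emph{state} $S$, which is a string of bits, a set of neurons called \emph{probes}, and an \emph{update circuit} $F$. The outputs and the probes are called \emph{peripheral}. Each peripheral neuron $v$ has a potential of the form
\[
\sum_i w(x_i,v)\,x_i+\sum_j\omega(j,v)\,S_j-b(v),\qquad w(x_i,v)\ge0 .
\]
The \emph{strength} of state bit $j$ is $\lambda_j=\lceil\max_v|\omega(j,v)|\rceil$.

In each round $0,1,2,\dots$, the peripheral neurons fire independently according to their potentials. Then $F$ computes the next state from $X$, $S$ and the peripheral spikes. The circuit $F$ consists of threshold gates with coefficients in $\{-1,0,1\}$ and integer thresholds, including one output gate per state bit. Inputs and peripheral spikes enter only its first level, and only with coefficient $0$ or $1$.
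\end{definition}

\begin{definition}[Settling]
Fix the input. A state is \emph{decisive} for an output pattern if the outputs that fire in the pattern have potential at least $H$, and all other outputs have potential at most $-H-\ln n$. A controller \emph{settles by round $k_0$} if, for every input and initial state, with probability at least $1-\delta/2$ the states of rounds $k_0,\dots,k_0+t_s$ are all decisive for the same valid pattern.
\end{definition}

\begin{lemma}[Implementing a Controller]\label{lem:compile}
Suppose a controller with $p$ probes settles by round $k_0\ge1$, and its update circuit has $g$ gates and constant depth $d$. Suppose that $g$, $\sum_j\lambda_j$ and $k_0$ are at most polynomial in $nt_s/\delta$. Then an SNN with
\[
p+O\Big(g\ell+\sum_j\lambda_j\Big)
\]
auxiliary neurons solves $\wta(n,t_c,t_s,\delta)$ for every $t_c\ge(8d+16)k_0$. Its weights from inputs to peripheral neurons are those of the controller. All its other weights lie in $[-1,1]$, and it has no synapses from outputs to outputs.
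\end{lemma}

\begin{proof}
By adding identity gates, assume that $F$ has $d$ levels, that each level after the first reads only the preceding one, and that the last level is the next state. Put $\Delta=2d+4$. Let $\rho=\Theta(\ell)$ be an odd integer, with a sufficiently large constant. The probes are excitatory.

\spara{Populations.}
A \emph{population} $G$ has $\rho$ excitatory and $\rho$ inhibitory neurons, all with the same potential. Let $G^+$ and $G^-$ be the numbers of each kind that fire. Every population will have integer incoming weights and a bias in $\mathbb Z+\frac12$, so its potential always has magnitude at least $1/2$. For $t\ge1$, its \emph{value} $G^t$ is $1$ if its potential at time $t$ is positive, and $0$ otherwise. It is \emph{clean} at time $t$ if that potential has magnitude at least $\rho/20$.

A \emph{fault} occurs if, in some population, fewer than $0.55\rho$ neurons of one kind agree with the value. A fault also occurs if any neuron of a clean population disagrees with the value. Since $f(1/2)>0.6$, each of these events has probability $e^{-\Omega(\rho)}$ given the past, by Hoeffding's inequality in the first case. So the probability of a fault by time $4\Delta k_0+t_s$ is at most $\delta/4$.

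Assume there is no fault. Then at each time $t\ge1$, the numbers $G^\pm-\rho/2$ have magnitude at least $\rho/20$, and are positive exactly when $G^t=1$.

\spara{Copies and gates.}
A \emph{copy} of $G$ is a population with potential $G^+-\rho/2$. At every time $t\ge2$ it is clean and has value $G^{t-1}$.

We implement a gate $[\sum_j a_jv_j\ge\theta]$ by a population with potential $\sum_ja_jv_j-\theta+\frac12$, followed by a copy. The copy represents the gate. When $v_j$ is represented by a population, we read one of its excitatory neurons if $a_j=1$, and one of its inhibitory neurons if $a_j=-1$. Thus every gate is clean from time $2$ on. If the populations it reads are clean at time $t$, it has the correct value at time $t+2$. We implement every gate of $F$ in this way.

\spara{The clock.}
Take populations $Q_1,\dots,Q_{\Delta-1}$, where $Q_{j+1}$ is a copy of $Q_j$, and $Q_1$ has potential $\rho/2-\sum_{j=1}^{\Delta-1}Q_j^-$. Let $t\ge3$. The copies are clean at time $t-1$. If one of them has value $1$, the potential of $Q_1$ at time $t$ is at most $-\rho/2$. Otherwise it is $\rho/2-Q_1^-$. In both cases $Q_1$ is clean at time $t$, and has value $1$ exactly when all $Q_j^{t-1}$ are $0$.

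Hence, for $t\ge\Delta$, we have $Q_1^t=1$ exactly when $Q_1$ had value $0$ at the preceding $\Delta-1$ times. The first time $t_1\ge\Delta$ with $Q_1^{t_1}=1$ is therefore less than $2\Delta$. From then on, $Q_1$ has value $1$ exactly once every $\Delta$ steps.

\spara{The state.}
Let $F_j$ be the gate that computes the new bit $j$. Add gates $U_j=[Q_1+F_j\ge2]$ and $V_j=[Q_1-F_j\ge1]$. Store bit $j$ in a population $S_j$ with potential
\[
S_j^++U_j^+-V_j^--\rho/2 .
\]
From time $5$ on, $U_j$ and $V_j$ are clean and not both $1$. So at every time $t\ge6$, $S_j$ is clean. It takes the value $F_j^{t-3}$ if $Q_1^{t-3}=1$, and otherwise keeps its value.

Give $S_j$ a further $\lambda_j$ neurons of each kind, with the same potential. They are not counted in $S_j^\pm$, and only the second type of fault applies to them. To supply the term $\omega(j,v)S_j$, connect the $\lambda_j$ extra neurons of the appropriate kind to $v$, each with weight $\omega(j,v)/\lambda_j\in[-1,1]$.

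\spara{Completing the proof.}
Let $\tau_k=t_1+3+k\Delta$. The stored state is constant at times $\tau_k,\dots,\tau_{k+1}-1$, and it drives the peripheral neurons at times $\tau_k+1,\dots,\tau_{k+1}$. The next state is the last level of $F$ at time $\tau_{k+1}-3=\tau_k+1+2d$. This is $F$ applied to $X$, the stored state, and the peripheral spikes at time $\tau_k+1$. The stored states can therefore be coupled with a run of the controller so that the two agree until the first fault.

Under a decisive state, the outputs miss their pattern in a given step with probability at most $2e^{-H}$. Over the $t_s+1$ steps starting at time $\tau_{k_0}+1\le4\Delta k_0$, this adds up to at most $\delta/4$. The total failure probability is at most $\delta/4+\delta/2+\delta/4$. The size and weight bounds follow from the construction.
\end{proof}

\section{Unit-Weight Solutions to the WTA Problem}\label{sec:ub}

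\begin{theorem}[Unit-Weight WTA]\label{thm:ub}
There is a constant $c_0$ such that, for every $t_c\ge c_0\log(n/\delta)$, the problem $\wta(n,t_c,t_s,\delta)$ is solved by each of the following:
\begin{enumerate}
\item a $1$-bounded simple SNN with $O(n/\log n+\sqrt n\,\ell^2)$ auxiliary neurons;
\item a $1$-bounded SNN with $O(\sqrt n\,\ell^2\log n)$ auxiliary neurons.
\end{enumerate}
\end{theorem}

\subsection{Network Definition}

We define two variants of one controller, called \emph{simple} and \emph{general}. Choose integers $K=\Theta(\log(n/\delta))$ and then $L=\Theta(\ell)$, with sufficiently large constants. In particular, $L\ge H+\ln n$.

Let $B=8\lceil\sqrt n/8\rceil$ and $q=\lceil n/B\rceil$. Split the indices $1,\dots,n$ into $q$ blocks of nearly equal size. Each block has between $B/2$ and $B$ indices. Write $x^{(r)}\in\{0,1\}^B$ for the input in block $r$, padded with zeros.

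A \emph{difference} is a nonzero vector $\xi\in\{-1,0,1\}^B$, and $|\xi|$ is its number of nonzero entries. A \emph{sign vector} is an element of $\{-1,1\}^B$. The wiring uses the following families, whose existence we prove in Section \ref{sec:oneround}.

\begin{lemma}[Test Patterns]\label{lem:tests}
There are a constant $c_1$ and an integer $s=O(L^2)$ with these properties.
\begin{enumerate}
\item For every $M\ge c_1B/\log B$, there are $M$ sign vectors such that every difference has nonzero inner product with at least $M/4$ of them.
\item For every $M\ge c_1s\log B$, there are $M$ sign vectors for which the same holds for every difference with $|\xi|\le s$.
\item There are $B/8$ sign vectors such that every difference with $|\xi|>s$ has inner product of magnitude at least $4L$ with at least two of them.
\end{enumerate}
\end{lemma}

Each sign vector gives two complementary \emph{test sets}: its positive positions and its negative positions.

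\begin{definition}[Unit-Weight Controller]\label{def:ctrl}
The state consists of:
\begin{itemize}
\item a block address $\hat r$, written with $\lceil\log_2(q+1)\rceil$ bits;
\item a guess $z\in\{0,1\}^B$;
\item a counter $\cnt\in\{0,\dots,K\}$, stored as the number of ones in a string of $K$ bits;
\item $K$ sample bits for each reader position (defined below);
\item flags $R,J_1,\dots,J_B$.
\end{itemize}

\spara{Probes.}
The simple variant uses the family of Lemma \ref{lem:tests}(1), with $M=\Theta(B/\log B+L)$. The general variant uses that of Lemma \ref{lem:tests}(2), with $M=\Theta(L^2\log B)$. In both, $M/L$ is at least a large constant. For each block $r$ and each of the $2M$ test sets $T$, there is a probe with potential
\[
\sum_{j\in T}\big(x^{(r)}_j-z_j\big)-2 .
\]

\spara{Outputs.}
In the simple variant, the output in position $h$ of block $r$ is a \emph{reader} of the quantity $u_{r,h}=x^{(r)}_h$.

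In the general variant, the outputs in positions $h\le B/4$ are readers of $u_{r,h}=\sum_{j=0}^32^{-j}x^{(r)}_{4h-j}$. The next $B/4$ outputs of each block are \emph{sentinels}, one for each test set given by Lemma \ref{lem:tests}(3). The remaining outputs are \emph{idle}.

The output in position $h$ of block $r$ has potential
\begin{equation}\label{eq:out}
\beta_{r,h}+3L\,J_h-(B+4L)\dist(r,\hat r),
\end{equation}
where $\dist$ is the Hamming distance between binary addresses, and
\[
\beta_{r,h}=\begin{cases}
u_{r,h}-2L(1-R)&\text{for a reader,}\\
\sum_{j\in T}\big(x^{(r)}_j-z_j\big)-L&\text{for the sentinel of test set $T$,}\\
-L&\text{for an idle output.}
\end{cases}
\]

\spara{Alarms.}
A round has an \emph{alarm} if at least one of the following holds. The first two conditions are ignored when $\hat r$ is not the address of a block.
\begin{itemize}
\item[(A1)] $x^{(\hat r)}$ and $z$ have different numbers of ones.
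\item[(A2)] At least $(2f(-2)+0.008)M$ probes of block $\hat r$ fire.
\item[(A3)] At least two outputs fire.
\end{itemize}

\spara{Update.}
\begin{enumerate}
\item Set $\hat r$ to the first block with a firing input, or to $0$ if $X=0$.
\item For each reader position $h$, drop the oldest sample. Add as a new sample the OR, over all blocks, of the spikes of the readers in position $h$.
\item Do exactly one of the following, according to the old value of $\cnt$.
\begin{itemize}
\item If $\cnt=0$, set $\cnt=1$ when there is an alarm.
\item If $0<\cnt<K$, increase $\cnt$ by one.
\item If $\cnt=K$, set $\cnt=0$ and overwrite $z$. For each reader position, find the possible value $u$ of its quantity for which $f(u)$ is nearest to the mean of the samples. Write the input bits that $u$ encodes into $z$.
\end{itemize}
\item Using the new $\cnt$ and $z$, set $R=1$ exactly when $\cnt>0$. Set $J_h=1$ exactly when $\cnt=0$ and $h$ is the position of the first one in $z$.
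\end{enumerate}
\end{definition}

For fixed $r$, the distance $\dist(r,\hat r)$ is an affine function of the address bits. So all potentials have the required form.

\subsubsection{Intuition Behind the Network}

The controller selects the first nonempty block. While $\cnt>0$, it learns that block by watching the readers fire at random. While $\cnt=0$, it displays the first one of its guess as the winner.

The difficulty is that the initial guess may be wrong, and the controller cannot reread the block without disturbing the outputs. It needs a check that leaves the outputs unchanged when the guess is right. In the simple variant the probes provide this check, using about $B/\log B$ neurons per block. In the general variant the sentinels catch every guess with more than $s$ errors. The probes then only have to catch guesses with few errors, which takes polylogarithmically many neurons per block.

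\spara{Proof Roadmap.}
Section \ref{sec:oneround} constructs the test patterns and shows that a correct guess is stable while a wrong one raises an alarm. Section \ref{sec:complete} deduces convergence and counts neurons.

\subsection{Test Patterns and One-Round Lemmas}\label{sec:oneround}

\begin{proof}[Proof of Lemma \ref{lem:tests}]
Choose the sign vectors independently and uniformly. Fix a difference with $|\xi|=k$. Its inner product with a random sign vector is a sum of $k$ independent signs. It has the parity of $k$, and takes any given value with probability at most $\min(1/2,k^{-1/2})$.

Call $\xi$ \emph{missed} if more than $3M/4$ of its $M$ inner products vanish. By Hoeffding's inequality this has probability at most $e^{-M/8}$. For $k\ge256$ it also has probability at most $2^Mk^{-3M/8}\le k^{-M/4}$. There are at most $(2B+1)^k$ differences with $|\xi|\le k$.

For (2), the expected number of missed differences is at most $(2B+1)^se^{-M/8}<1$. For (1), split at $k_1=\lceil B/\ln^2B\rceil$. The expected number is at most
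\[
(2B+1)^{k_1}e^{-M/8}+3^Bk_1^{-M/4},
\]
which is less than $1$ when $M\ge c_1B/\log B$.

For (3), suppose $|\xi|>s$. One inner product has magnitude below $4L$ with probability at most $\varepsilon=4L/\sqrt s$. Take $s=O(L^2)$ large enough that $2\sqrt\varepsilon<3^{-8}$. The probability that at most one of the $B/8$ inner products reaches magnitude $4L$ is at most
\[
(B/8)\,\varepsilon^{B/8-1}\le(2\sqrt\varepsilon)^{B/8}<3^{-B}.
\]
A union bound over the differences finishes the proof.
\end{proof}

From round $1$ on, $\hat r$ is correct and the flags agree with $\cnt$ and $z$. We consider only these rounds. Since $\beta_{r,h}\le B$, equation \eqref{eq:out} shows that
\begin{equation}\label{eq:off}
\text{every output outside block $\hat r$ has potential at most $-L$.}
\end{equation}
If $X=0$, every state is therefore decisive for the zero pattern. For the rest of the analysis, let $X\ne0$.

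Call a round \emph{typical} if it satisfies three conditions. Every output with potential at least $L$ fires. Every output with potential at most $-L$ is silent. The number of firing probes of block $\hat r$ differs from its mean, given the state, by less than $0.008M$. By Hoeffding's inequality and the choice of $M$, a round is atypical with probability at most $(n+2)e^{-L}$, given the past.

\begin{lemma}[A Correct Guess is Stable]\label{lem:stable}
If $\cnt=0$ and $z=x^{(\hat r)}$, the state is decisive for the first firing input of block $\hat r$. If the round is typical, there is no alarm.
\end{lemma}
\begin{proof}
We have $R=0$ and $0\le u_{\hat r,h}<2$, and every sentinel sum in block $\hat r$ vanishes. So $-2L\le\beta_{\hat r,h}\le-L$ for all $h$. The one output of this block with $J_h=1$ has potential at least $L$. All other outputs have potential at most $-L$, by \eqref{eq:out} and \eqref{eq:off}. This proves decisiveness and excludes (A3). Condition (A1) is false. The mean number of firing probes is $2f(-2)M$, which excludes (A2).
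\end{proof}

\begin{lemma}[A Wrong Guess Raises an Alarm]\label{lem:alarm}
If $\cnt=0$, $z\ne x^{(\hat r)}$ and the round is typical, there is an alarm.
\end{lemma}
\begin{proof}
Let $\xi=x^{(\hat r)}-z$. If $\sum_j\xi_j\ne0$, then (A1) holds. So assume $\sum_j\xi_j=0$. The sums of $\xi$ over the two test sets of a sign vector $\sigma$ are then $v$ and $-v$, where $v=\langle\sigma,\xi\rangle/2$ is an integer.

\spara{Case 1: the variant is simple, or $|\xi|\le s$.}
The two probes of $\sigma$ produce $\psi(v)=f(v-2)+f(-v-2)$ spikes in expectation. We have
\[
\psi(0)=2f(-2)<0.24,\qquad \psi(\pm1)>0.31,\qquad \psi(v)\ge1/2\ \text{ for }|v|\ge2 .
\]
At least $M/4$ sign vectors have $v\ne0$. So the mean number of firing probes is at least $(2f(-2)+0.0175)M$, and (A2) holds in a typical round.

\spara{Case 2: the variant is general and $|\xi|>s$.}
Two of the sentinel sign vectors have $|v|\ge2L$. Each gives a sentinel with potential at least $L$. Both sentinels fire, so (A3) holds.
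\end{proof}

\subsection{Completing the Bounds}\label{sec:complete}

\begin{lemma}[Convergence]\label{lem:conv}
Both variants settle by round $k_0=2K+2$.
\end{lemma}
\begin{proof}
By the choice of $L$, all rounds $1,\dots,k_0+t_s$ are typical except with probability $\delta/4$. Let $k$ be the first round after round $0$ with $\cnt=0$. Then $k\le K+1$. If the guess is correct in round $k$, Lemma \ref{lem:stable} applies in every round from then on.

Otherwise, by Lemma \ref{lem:alarm}, the counter runs through $1,\dots,K$ in rounds $k+1,\dots,k+K$. In these rounds, reader $h$ of block $\hat r$ has potential exactly $u_{\hat r,h}$. Its spikes are independent with mean $f(u_{\hat r,h})$. By \eqref{eq:off}, in typical rounds these spikes are the recorded samples. In the simple variant, a padded position has only zero samples and is correctly decoded as $0$.

The quantity $u_{\hat r,h}$ determines the input bits it involves. It lies in $\{0,\frac18,\dots,\frac{15}8\}$, and the values of $f$ on this set are separated by an absolute constant. By Hoeffding's inequality and the choice of $K$, all positions are decoded correctly except with probability $\delta/4$. Then $\cnt=0$ and $z=x^{(\hat r)}$ in round $k+K+1\le k_0$, and Lemma \ref{lem:stable} applies from then on.
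\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
We first check that the update has constant depth and $g=O(q+BK)$ gates.

For each block, four first-level gates suffice: one for the OR of its inputs, two for (A1), and one for (A2). One more gate tests whether $\hat r$ is its address. The first one in a string $(v_j)$ is marked by the gates $[v_j-\sum_{i<j}v_i\ge1]$. This gives the flags $J_h$ and, after one level of OR gates, the new address. Each new sample and condition (A3) take one first-level gate. Shifting the samples takes $O(BK)$ gates, and the counter takes $O(K)$. Decoding a position takes at most $15$ thresholds on the sum of its samples and $O(1)$ further gates.

The bits of $z$ have strength at most $1$. The flags have strength at most $3L$, and the address bits at most $B+4L$. The other bits have strength $0$. Hence
\[
g\ell+\sum_j\lambda_j=O(\sqrt n\,\ell^2).
\]
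The number of probes is $2qM$. This is $O(n/\log n+\sqrt n\,\ell)$ in the simple variant and $O(\sqrt n\,\ell^2\log n)$ in the general one.

All weights from inputs lie in $[0,1]$. In the simple variant, each output reads only its own input. Lemmas \ref{lem:compile} and \ref{lem:conv} now give both parts.
\end{proof}

\section{WTA Lower Bounds}\label{sec:lb}

Throughout this section, we consider a $W$-bounded SNN with $m$ auxiliary neurons that solves $\wta(n,t_c,t_s,\delta)$, where
\begin{equation}\label{eq:hyp}
\delta\le\frac12,\qquad t_s\ge4t_c,\qquad W\le W^*-3=\ln\frac{t_s}{\delta t_c}-3 .
\end{equation}

\begin{theorem}[General Lower Bound]\label{thm:lbgen}
Under \eqref{eq:hyp},
\[
m\big((m+1)W+2\pi\big)\ge\frac n{\sqrt{t_c}},\qquad\text{and hence}\qquad
m\ge\frac{\sqrt n}{\sqrt{2(W+\pi)}\;t_c^{1/4}} .
\]
\end{theorem}

\begin{theorem}[Simple Network Lower Bound]\label{thm:lbsimple}
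Under \eqref{eq:hyp}, if the network is simple, then
\[
m\ge\frac{n}{\log_2\big(2+n^{3/2}W\sqrt{t_c}\big)} .
\]
\end{theorem}

\spara{Proof Outline.}
\begin{enumerate}
\item Every nonzero input has a configuration whose winner survives $t_c$ steps except with probability $O(\delta t_c/t_s)$ (Lemma \ref{lem:config}).
\item Change the input so that this winner becomes invalid. The direct effect on the outputs multiplies the probability of a change by at most $e^W$, which is too little. So the auxiliary neurons must respond (Lemma \ref{lem:notice}).
\item In a general network, we switch off the winner's input $n$ times in succession and bound the total response available. In a simple network, we show that the auxiliary neurons must distinguish all $2^n$ inputs.
\end{enumerate}

\subsection{The Auxiliary Neurons Must Detect an Invalid Winner}

\begin{lemma}[A Very Stable Configuration]\label{lem:config}
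For every $X\ne0$, there is a configuration $C$ with input $X$ and a valid output $e_i$ that has the following property. Starting from $C$, the output equals $e_i$ at all times $1,\dots,t_c$ with probability at least $1-\eta$, where $\eta=4\delta t_c/t_s$.
\end{lemma}
\begin{proof}
Run the network on $X$ from any configuration. Let $N=\lfloor t_s/t_c\rfloor$. For $1\le k\le N$, let $E_k$ be the event that the output is valid and constant at times $t_c,\dots,kt_c$. These events decrease. A successful execution is valid and constant at times $t_c,\dots,t_s$, so $\Pr[E_N]\ge1-\delta$.

Thus some $k<N$ has $\Pr[E_k\setminus E_{k+1}]\le\delta/(N-1)$. Since $\Pr[E_k]\ge1/2$ and $N-1\ge t_s/(2t_c)$, we get $\Pr[E_{k+1}\mid E_k]\ge1-\eta$. By the Markov property, this conditional probability is an average over configurations at time $kt_c$ with valid output. One of them attains at least the average.
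\end{proof}

Fix such a configuration for each $X\ne0$, and call its winner $i(X)$. For a neuron $v$, let
\[
D_v(X)=\sum_jw(x_j,v)\,x_j
\]
be its \emph{drive} from the inputs. When exactly one output fires, an auxiliary neuron $a$ has potential $D_a(X)+o_a$. The \emph{offset} $o_a$ comes from the bias, the $m$ auxiliary neurons and the firing output. It therefore lies in a fixed interval $I_a$ of length at most $(m+1)W$. This interval depends on neither the input nor the winner.

We measure changes in firing probability using $\phi(z)=2\arcsin\sqrt{f(z)}$. Its derivative is
\[
\phi'(z)=\frac1{2\cosh(z/2)} .
\]
This function is even and decreasing in $|z|$. It has maximum $1/2$ and integral $\pi$.

\begin{lemma}[Necessary Auxiliary Response]\label{lem:notice}
Let $X\ne0$ and $i=i(X)$. Let $X'$ be an input with $x'_i=0$ such that
\[
D_{y_i}(X')\ge D_{y_i}(X)-W,\qquad D_{y_j}(X')\le D_{y_j}(X)+W\quad\text{for all }j\ne i .
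\]
Then there are offsets $o_a\in I_a$ for which the numbers $\theta_a=|\phi(D_a(X)+o_a)-\phi(D_a(X')+o_a)|$ satisfy
\[
\sum_{a\in A}\theta_a^2\ge\frac1{4t_c}.
\]
\end{lemma}
\begin{proof}
Suppose that $\sum_a\theta_a^2<1/(4t_c)$ for every choice of offsets. Let $C$ be the configuration fixed for $X$, and let $C'$ be $C$ with the input replaced by $X'$. We show that from $C'$ the invalid output $e_i$ is likely to persist.

Consider the Markov chain followed by the auxiliary neurons when the outputs are held at $e_i$, starting from their state $\alpha^0$ in $C$. Let $P$ and $P'$ be the laws of its trajectory $\alpha=(\alpha^1,\dots,\alpha^{t_c})$ on inputs $X$ and $X'$. Define
\[
G(\alpha)=\prod_{t=0}^{t_c-1}\Pr[\text{next output is }e_i\mid\text{input }X,\ \text{output }e_i,\ \text{auxiliary state }\alpha^t],
\]
and define $G'$ in the same way with $X'$. Neurons fire independently given the preceding configuration. So in the actual network, the probability that the output stays at $e_i$ through time $t_c$ is $\E_PG$ from $C$, and $\E_{P'}G'$ from $C'$. In particular, $\E_PG\ge1-\eta$.

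\spara{Step 1: the direct effect on the outputs.}
Put $\Lambda=e^W\ge1$. Bernoulli's inequality gives $1+\Lambda e^{-z}\le(1+e^{-z})^\Lambda$, that is, $f(z-W)\ge f(z)^\Lambda$.

The function $G$ is a product of terms $f(z)$, where $z$ is the potential of $y_i$ or minus the potential of another output. By hypothesis, passing from $X$ to $X'$ lowers each such $z$ by at most $W$. Hence $G'\ge G^\Lambda\ge1-\Lambda(1-G)$. By \eqref{eq:hyp},
\[
\E_PG'\ge1-\Lambda\eta\ge1-4e^{-3}>3/4 .
\]

\spara{Step 2: the effect on the auxiliary neurons.}
The \emph{affinity} of two distributions $\mu,\mu'$ is $\sum_\omega\sqrt{\mu(\omega)\mu'(\omega)}$. If it is at least $1-\varepsilon$, their total variation distance is at most $\sqrt{2\varepsilon}$, by Cauchy--Schwarz.

Since $f=\sin^2(\phi/2)$, the two firing distributions of a neuron $a$, from a common auxiliary state, have affinity $\cos(\theta_a/2)\ge1-\theta_a^2/8$. Affinity is multiplicative over independent neurons. So from any common state, the two one-step distributions have affinity greater than $1-1/(32t_c)$.

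Summing over $\alpha^{t_c},\dots,\alpha^1$ in that order shows that $P$ and $P'$ have affinity greater than
\[
\Big(1-\frac1{32t_c}\Big)^{t_c}\ge1-\frac1{32}.
\]
Their total variation distance is therefore at most $1/4$.

\spara{Completing the proof.}
As $0\le G'\le1$, the two steps give $\E_{P'}G'>1/2\ge\delta$. So, starting from $C'$, with probability greater than $\delta$ the output is invalid at all times $0,\dots,t_c$. This contradicts the assumption that the network solves WTA.
\end{proof}

\subsection{General Network Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lbgen}]
Let $X_0$ be the all-ones input. For $0\le k<n$, obtain $X_{k+1}$ from $X_k$ by switching off input $i(X_k)$. Inputs are excitatory, so each step lowers every drive by an amount in $[0,W]$. Thus Lemma \ref{lem:notice} applies to each pair $X_k,X_{k+1}$. It gives $\sum_a\theta_a\ge(\sum_a\theta_a^2)^{1/2}\ge1/(2\sqrt{t_c})$.

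Define $\Phi_a(z)=\max_{o\in I_a}\phi'(z+o)$. Whatever the offset in step $k$, we have $\theta_a\le\int_{D_a(X_{k+1})}^{D_a(X_k)}\Phi_a$. Therefore
\begin{equation}\label{eq:step}
\sum_{a\in A}\int_{D_a(X_{k+1})}^{D_a(X_k)}\Phi_a(z)\,dz\ge\frac1{2\sqrt{t_c}}\qquad\text{for }0\le k<n .
\end{equation}

The graph of $\Phi_a$ consists of a plateau of height $1/2$ and width $|I_a|$, with the two halves of the graph of $\phi'$ on either side. So its integral over the real line is $\pi+|I_a|/2$. For each $a$, the drive $D_a(X_k)$ is nonincreasing in $k$, so the $n$ intervals of integration do not overlap. Summing \eqref{eq:step} over $k$ gives
\[
\frac n{2\sqrt{t_c}}\le m\Big(\pi+\frac{(m+1)W}2\Big).
\]
This is the first inequality. It forces $m\ge1$, and then $(m+1)W+2\pi\le2m(W+\pi)$ gives the second.
\end{proof}

\subsection{Simple Network Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lbsimple}]
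We have $m\ge1$ by Theorem \ref{thm:lbgen}, and we may assume $m\le n$. Let $\varepsilon=1/\sqrt{mt_c}$. We claim that the map
\[
X\longmapsto\big(\lfloor D_a(X)/\varepsilon\rfloor\big)_{a\in A}
\]
is injective on $\{0,1\}^n$.

Suppose that two distinct inputs have the same image. Switch off, in both, the inputs that fire in both. Drives are linear, so this gives inputs $X$ and $X'$ with disjoint supports and with $|D_a(X)-D_a(X')|<\varepsilon$ for all $a$. At least one of them is nonzero, say $X$.

By disjointness, $x'_{i(X)}=0$. As the network is simple, the drive of every output lies in $[0,W]$. So Lemma \ref{lem:notice} applies. But $\phi'\le1/2$, so every choice of offsets gives $\sum_a\theta_a^2<m\varepsilon^2/4=1/(4t_c)$. This contradiction proves the claim.

Each drive lies in $[0,nW]$. Hence $2^n\le(1+nW\sqrt{mt_c})^m$, and the theorem follows from $m\le n$.
\end{proof}

\section{Fewer Neurons With Stronger Synapses}\label{sec:strong}

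We now show that the condition $W\le W^*-3$ cannot be relaxed by much. Just above $W^*$, a winner whose input is silent soon misses a spike by itself. The auxiliary neurons can wait for that event, and need not monitor the inputs individually.

\begin{theorem}[WTA Above the Threshold]\label{thm:strong}
There is a constant $c_0$ such that the following holds. Suppose $t_s\ge t_c\ge c_0\log n\cdot\log(n/\delta)$ and
\[
W\ge\max\big\{\ln(4n),\ W^*+\ln\ln(1/\delta)+c_0\big\}.
\]
Then a $W$-bounded simple SNN with $O(\ell\log(n/\delta))$ auxiliary neurons solves $\wta(n,t_c,t_s,\delta)$. Only the weights $w(x_i,y_i)$ exceed $1$ in magnitude.
\end{theorem}

\subsection{Network Definition}

Give the outputs distinct addresses of $\nu=\lceil\log_2n\rceil$ bits. Let $L=H+\ln n$, and let $K=\Theta(\log(n/\delta))$ be an integer with a sufficiently large constant. The controller has no probes. Its state contains a string $z\in\{0,1\}^\nu$, a depth $j\in\{0,\dots,\nu\}$, and a counter and a tally in $\{0,\dots,K\}$. Each of the three numbers is stored as the number of ones in a bit string. There are two modes.

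\begin{itemize}
\item \textbf{Search} ($j<\nu$). The \emph{enabled} outputs are those whose address begins with $z_1\cdots z_j0$. If the counter is below $K$, increase it, and also increase the tally (up to $K$) if some output fires. If the counter equals $K$, set $z_{j+1}=0$ when the tally is at least $3K/8$, and $z_{j+1}=1$ otherwise. Then increase $j$, and reset the counter and the tally.
\item \textbf{Hold} ($j=\nu$). Only the output with address $z$, if there is one, is enabled. If no output fires, \emph{restart} by setting the depth, the counter and the tally to $0$.
\end{itemize}

Every update also recomputes some flags for the new state. The flag $\mathit{hold}$ indicates hold mode, and the flag $\mathit{empty}$ indicates that $X=0$. For each address position $h$ and bit $v$, the flag $O_{h,v}$ indicates that the current prefix rules out bit $v$ in position $h$. The current prefix is $z_1\cdots z_j0$ in search mode and $z$ in hold mode. The output $y_i$, with address $i_1\cdots i_\nu$, has potential
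\[
W(x_i-1)+H\cdot\mathit{hold}-(H+L)\Big(\mathit{empty}+\sum_{h=1}^\nu O_{h,i_h}\Big).
\]

\subsection{Completing the Analysis}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Put
\[
k_1=\big\lceil2\max(1,e^{H-W})\ln(16/\delta)\big\rceil,\qquad k_0=2\nu(K+1)+k_1+2 .
\]
We have $e^{H-W}=16t_ce^{W^*-W}$ and $\ln(16/\delta)\le5\ln(1/\delta)$. So, by taking $c_0$ large, we can make $k_0/t_c$ smaller than any given constant. In particular, $k_0\le t_s$. We show that the controller settles by round $k_0$.

From round $1$ on, the flags are correct. If $X=0$, every output has potential at most $-L$, and we are done. Let $X\ne0$. Outputs that are not enabled have potential at most $-L$. In hold mode, an enabled output with $x_i=1$ has potential $H$, so that state is decisive for $e_i$.

In rounds $1,\dots,k_0+t_s$, some output that is not enabled fires with probability at most $3t_sne^{-L}=3\delta/16$. A held output with a firing input misses a spike with probability at most $3t_se^{-H}=3\delta/16$. Exclude both events. Then the controller never leaves a hold state whose output has a firing input.

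The controller is in hold mode by round $\nu(K+1)+1$. Suppose that $z$ is not then the address of a firing input. In each round, the held output is absent or is silent with probability at least $f(W-H)\ge\frac12\min(1,e^{W-H})$. So there is a restart within $k_1$ rounds, except with probability $\delta/16$.

Now consider a round of the new search. If some enabled output has a firing input, an enabled output fires with probability at least $f(0)=1/2$. Otherwise this happens with probability at most $nf(-W)\le1/4$. By Hoeffding's inequality, all $\nu$ decisions are correct except with probability $\nu e^{-K/32}\le\delta/16$. The search then ends at the address of a firing input, by round $k_0$. The four failure probabilities sum to $\delta/2$.

The update has constant depth and $O(\nu+K)$ gates, and it reads the inputs and the outputs through one OR gate each. The $O(\nu)$ flags have strength $O(\ell)$, and the other bits have strength $0$. Lemma \ref{lem:compile} gives the theorem.
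\end{proof}

The parameters of Table \ref{tab} satisfy $t_s\ge4t_c$ for large $n$, and give $\ell=\Theta(\log n)$ and $W^*=(\kappa-o(1))\ln n$. The first row follows from Theorems \ref{thm:ub}, \ref{thm:lbgen} and \ref{thm:lbsimple}. When $\kappa>1$ we have $W^*\ge\ln(4n)$ for large $n$, and Theorem \ref{thm:strong} gives the second row.

\section{Discussion and Future Work}\label{sec:disc}

Redundancy makes the auxiliary part of a network reliable at logarithmic cost. It cannot strengthen the one synapse that carries each input to its output. When that synapse is weak, a network that must both hold a winner and abandon an invalid one has to monitor its inputs by other means. Our bounds give the size of the smallest such monitor in the regime of Table \ref{tab}. Several questions remain.

\subsection{Lower Bounds}

For polynomial $t_s$ and $1\le W\le W^*-3$, our bound for simple networks is tight at every $t_c$ allowed by Theorem \ref{thm:ub} and \eqref{eq:hyp}, when $\delta$ is constant. Our bound for general networks loses a factor $t_c^{1/4}$, so we have shown it to be nearly tight only for fast convergence. Can a general network with polynomial convergence time use far fewer than $\sqrt n$ auxiliary neurons? It would also be interesting to close the polylogarithmic gap at $t_c=\Theta(\log n)$.

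\subsection{Weights Above the Threshold}

Theorem \ref{thm:strong} needs $W\ge\ln(4n)$ for its search. We do not know whether the threshold at $W^*$ is equally sharp when $t_s$ is much smaller than $n$. We also do not know the smallest weight at which a constant number of auxiliary neurons suffices. In the regime of Table \ref{tab}, it lies between $W^*-3$ and the weight used in \cite{LMP19}, and these differ by a constant factor.

\end{document}
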